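# Learning Markov Densities with Hyper Dirichlet Mixtures on the Wrong Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hyper Dirichlet mixture (Heinz, 2008) is a Dirichlet process mixture of Gaussians that are all Markov on one decomposable graph $\mathcal G$. We ask how $\mathcal G$ affects the rate at which the posterior learns a density. Suppose the truth is a $\beta$-smooth perturbation of a Gaussian and is Markov on an arbitrary unknown graph with clique number $\omega$. Up to logarithms, the exact rate is $n^{-\beta/(2\beta+\omega)}$ for a heavy-tailed base measure and $n^{-\beta/(2\beta+\omega+2)}$ for the hyper inverse Wishart. Neither $\mathcal G$ nor the dimension appears. Thus one prior is nearly minimax for all graphs at once, although its draws are almost never Markov on an incomplete graph. The graph does matter when the truth has factors that depend on linear combinations of the variables. The effective dimension of such a factor is exactly the independence number of the subgraph of $\mathcal G$ induced by its variables.

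## Contents

1. Introduction
2. Notation and Setting
3. The Hyper Dirichlet Mixture
4. The Rate of Contraction
5. Applications

Appendix A. Working with a Common Precision Matrix

## 1. Introduction

Conditional independence should make a density easier to learn. If a positive density on $\mathbb R^d$ is Markov on a graph whose largest clique has $\omega$ vertices, its logarithm is a sum of functions of at most $\omega$ variables. At smoothness $\beta$, one then hopes for the rate $n^{-\beta/(2\beta+\omega)}$ in place of $n^{-\beta/(2\beta+d)}$. Heinz (2008, Section 5) proposed a way to put a graph into a non-parametric prior. Take the Gaussian mixture of Escobar and West (1995), and restrict its base measure to Gaussians that are Markov on a decomposable graph $\mathcal G$. This paper determines what that restriction does to the rate.

One might expect no reduction in dimension, since mixing destroys the conditional independences of the components. We show that the posterior nevertheless replaces $d$ by the clique number of the true graph. It does so for every $\mathcal G$, even one that shares no edge with the true graph. The reason is that each factor of the true density is a positive mixture of Gaussians of many widths, with little mass on the narrow ones. When the factors are multiplied, the terms that are narrow in several factors carry so little mass that most can be dropped.

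The role of $\mathcal G$ is to decide in which directions a component can be narrow. A factor $\psi(u\cdot x)$ depends on one variable, but the mixture learns it as though it depended on $\alpha$ variables. Here $\alpha$ is the size of the largest independent set of $\mathcal G$ within the support of $u$. For a linear structural equation model with non-Gaussian errors, the univariate rate is therefore attained exactly when $\mathcal G$ contains the moral graph.

The closest Bayesian results involve the full dimension. Shen, Tokdar and Ghosal (2013) obtain $n^{-\beta/(2\beta+d)}$ for mixtures with a common covariance matrix. Canale and De Blasi (2017) obtain the upper bound $n^{-\beta/(2\beta+d+2)}$ when each component has its own inverse Wishart covariance. Both papers allow more general tails than we do. For our Markov densities we replace $d$ by $\omega$ in the second bound, and we show that this is impossible for the first prior. Berenfeld, Rosa and Rousseau (2022) use location-scale mixtures to exploit a different structure, concentration near a manifold.

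Outside the Bayesian literature, Vandermeulen, Tai and Aragam (2024) identify $\omega$ as the effective dimension for positive Lipschitz Markov densities. Kwon et al. (2026) show that diffusion models adapt to an unknown factorization of a Hölder density on a cube. The minimax rate itself is therefore not new. Our contribution is to show that a fixed Gaussian mixture prior attains it without knowing the graph or the smoothness, and to compute the effect of $\mathcal G$ with matching lower bounds.

Section 2 introduces the true densities and the width of a factor. Section 3 describes the prior and some standard tools. Section 4 bounds the prior mass from both sides and derives the rate. Section 5 treats Markov densities and structural equation models.

## 2. Notation and Setting

Let $\mathcal G$ be a decomposable (chordal) graph on $\mathbf V=\{1,\dots,d\}$, not necessarily connected. For $\mathbf A\subseteq\mathbf V$, let $\alpha(\mathbf A)$ be the largest number of pairwise non-adjacent vertices in $\mathbf A$. Let $P_{\mathcal G}$ be the set of positive definite matrices $K$ with $K_{ij}=0$ whenever $i\ne j$ are non-adjacent. It is open in its linear span, which we equip with Lebesgue measure. We use $\|K\|$ for the operator norm and $\preceq$ for the semidefinite order.

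The Gaussian density with mean $m$ and precision matrix $K$ is $\varphi_{m,K}$. It is Markov on $\mathcal G$ exactly when $K\in P_{\mathcal G}$. In any dimension, $\gamma_s$ is the density of $N(0,s^2I)$. The space $C^\beta(\mathbb R^r)$ consists of functions with bounded derivatives up to order $k=\lceil\beta\rceil-1$, whose derivatives of order $k$ are Hölder with exponent $\beta-k$.

The dimension $d$ is fixed. Positive constants $c,C$ may change from line to line, and may depend on the prior and the true density.

### 2.1. Factors and Their Widths

**Definition 1** STRUCTURE. *A structure is a list $\mathcal S=(L_a,\beta_a)_{a=1}^M$, where $L_a$ is an $r_a\times d$ matrix of rank $r_a\ge1$ and $\beta_a>0$. The family $\mathscr F(\mathcal S)$ consists of the densities*

$$f_0(x)=g(x)\prod_{a=1}^M\psi_a(L_ax),$$

*where $g$ is any nondegenerate Gaussian density, $\psi_a\in C^{\beta_a}(\mathbb R^{r_a})$, and $\inf\psi_a>0$.*

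Coordinate projections give the potentials of a Markov density. Matrices with one row give ridge factors $\psi(u\cdot x)$. We write $\operatorname{supp}L$ for the set of indices of the nonzero columns of $L$.

**Definition 2** WIDTH. *The width $D(L)$ is the least number of vectors, each supported within a clique of $\mathcal G$, whose span contains the rows of $L$. The lower width is*

$$D_-(L)=\max\{\operatorname{rank}L,\ \alpha(\operatorname{supp}L)\}.$$

**Theorem 3** COMPUTING THE WIDTH. *We always have $D_-(L)\le D(L)$. The two are equal in each of these cases:*

*(i) every row of $L$ is supported within a clique, and then both equal $\operatorname{rank}L$;*

*(ii) $L$ has one row, and then both equal $\alpha(\operatorname{supp}L)$;*

*(iii) $\operatorname{supp}L$ is an independent set, and then both equal $|\operatorname{supp}L|$.*

PROOF: Clearly $D(L)\ge\operatorname{rank}L$. The supports of the spanning vectors cover $\operatorname{supp}L$, and a clique meets an independent set at most once. Hence $D(L)\ge\alpha(\operatorname{supp}L)$.

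For equality, use the rows themselves in (i) and coordinate vectors in (iii). For (ii), recall that the vertices of a chordal graph can be partitioned into as many complete sets as its independence number (see Gavril, 1972). Apply this to the subgraph induced by $\operatorname{supp}L$, and split the row along the partition. □

Case (i) includes coordinate projections for every $\mathcal G$. It also includes every $L$ when $\mathcal G$ is complete.

## 3. The Hyper Dirichlet Mixture

**Definition 4** HYPER DIRICHLET MIXTURE. *Let $H$ be a distribution on $\mathbb R^d\times P_{\mathcal G}$ and let $\nu>0$. The prior $\Pi$ is the law of $f=\int\varphi_{m,K}\,\theta(dm,dK)$, where $\theta\sim DP(\nu H)$.*

By Sethuraman (1994), $f=\sum_iw_i\varphi_{Z_i}$. The atoms $Z_i$ are iid from $H$. The weights are independent of the atoms and come from breaking a stick with iid $\mathrm{Beta}(1,\nu)$ proportions. The rate will depend on $H$ only through the price it puts on narrow components.

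**Definition 5** ORDER OF A BASE MEASURE. *We say that $H$ has order $\tau\ge0$ if it has a density $h$ and the following hold.*

*(H1) For each $b>0$ there is a $C$ such that, whenever $K\succeq bI$,*

$$h(m,K)\ge\exp\{-C(1+|m|)^C(1+\|K\|)^\tau\log(2+\|K\|)\}.$$

*(H2) For $t\ge1$,*

$$H(|m|+\|K\|+\|K^{-1}\|\ge t)\le Ct^{-c},\qquad H(\|K\|\ge t)\le Ce^{-ct^\tau}.$$

**Example 1** Let $K^{-1}$ be hyper inverse Wishart (Dawid and Lauritzen, 1993). Then $K$ has density proportional to $(\det K)^{(\delta_0-2)/2}e^{-\operatorname{tr}(\Delta K)/2}$ on $P_{\mathcal G}$, with $\delta_0>0$ and $\Delta$ positive definite (Roverato, 2000). Given $K$, let $m$ be Gaussian with a fixed mean and a covariance that is either fixed or proportional to $K^{-1}$.

This base measure has order 1. Condition (H1) is read from the density. Condition (H2) holds because $e^{\operatorname{tr}(\Delta K)/4}$ is integrable and the diagonal entries of $K^{-1}$ are inverse gamma.

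**Example 2** Number the vertices so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a complete set. Parametrize the Gaussians that are Markov on $\mathcal G$ by

$$X_v-m_v=\sum_{j\in\mathrm{pa}(v)}b_{vj}(X_j-m_j)+\lambda_v^{-1/2}e_v,$$

with independent standard normal errors $e_v$. Let the $m_v$ and $b_{vj}$ be Cauchy and the $\lambda_v$ half-Cauchy, all independent. The $v$th regression depends on earlier parameters only through $m_{\mathrm{pa}(v)}$. The law is thus directed hyper Markov for a perfect numbering, and hence hyper Markov (Dawid and Lauritzen, 1993).

This base measure has order 0. The map from the coefficients and the $\lambda_v$ to $K$ is block triangular, with Jacobian $\prod_v\lambda_v^{|\mathrm{pa}(v)|}$. If $K\succeq bI$, then $\lambda_v\ge b$ and $\lambda_v(1+\sum_jb_{vj}^2)\le\operatorname{tr}K$. This gives (H1). The entries of $K$ and $K^{-1}$ are polynomials in $b_{vj}$ and $\lambda_v^{\pm1}$, which gives (H2).

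From now on, $H$ has order $\tau$. We first note that the Markov property of the components does not pass to the mixture.

**Theorem 6** MIXTURES ARE NOT MARKOV. *With $\Pi$-probability one, $f$ is not Markov on any incomplete graph.*

PROOF: Fix $i\ne j$. If $X_i$ and $X_j$ are independent given the rest, then

$$f(x)f(x^{ij})-f(x^i)f(x^j)=0\tag{1}$$

for almost every $(x,x_i',x_j')$. The superscripts show which coordinates of $x$ are replaced by the primed values. By Fubini's theorem, it suffices to show that (1) has probability zero for almost every fixed choice of the four points.

Write $f=w_1\varphi_{Z_1}+(1-w_1)\tilde f$, where $w_1,Z_1,\tilde f$ are independent. We may assume that the points are distinct and that $\tilde f$ is finite and positive at each. The left side of (1) is a quadratic form in $(w_1,1-w_1)$. Its mixed coefficient is a nontrivial linear combination of the four values of $\varphi_{Z_1}$. This is a nonzero analytic function of the mean of that component, so it is almost surely nonzero. Then (1) holds for at most two values of $w_1$. □

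### 3.1. From Prior Mass to Posterior Mass

We need three elementary bounds. Let $0<\eta<1/2$. Since $-\log\sum_{i>N}w_i$ is gamma with shape $N$ and rate $\nu$,

$$\mathbb P\Big(\sum_{i>N}w_i>\eta\Big)\le\frac{(\nu\log(1/\eta))^N}{N!}\le e^{-N}\quad\text{if }N\ge e^2\nu\log(1/\eta).\tag{2}$$

The density of $(w_1,\dots,w_N)$ is at least $\nu^N(1-\sum_{i\le N} w_i)^\nu$. Integrating over a box of side $\eta/N$ gives, for every probability vector $(\pi_1,\dots,\pi_N)$,

$$\mathbb P\big(w_i\ge(1-2\eta)\pi_i\text{ for all }i\le N\big)\ge(\nu\eta/N)^N\eta^\nu.\tag{3}$$

Finally, Pinsker's inequality gives

$$\|\varphi_{m,K}-\varphi_{m',K'}\|_1\le C\big(\|K\|^{1/2}|m-m'|+\|K^{-1}\|\,\|K-K'\|\big).\tag{4}$$

Let $\Pi_n$ be the posterior given an iid sample $X^{(1)},\dots,X^{(n)}$ from a positive density $f_0$. Limits of posterior probabilities are in probability under $f_0$. Put

$$B(\varepsilon)=\Big\{f:\int f_0\log\frac{f_0}f\le\varepsilon^2,\ \int f_0\log^2\frac{f_0}f\le\varepsilon^2\Big\}.$$

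The next theorem uses known arguments. Part (i) is the lower bound device of Castillo (2008). Part (ii) follows the summability method of Walker, Lijoi and Prünster (2007), which Canale and De Blasi (2017) applied to stick-breaking mixtures. We use a power near one, as in Zhang (2006), so that any polynomial tail is allowed.

**Theorem 7** POSTERIOR MASS. *Suppose $n^{-1/2}\log n\le\varepsilon_n\to0$ and $\Pi(B(\varepsilon_n))\ge e^{-n\varepsilon_n^2}$.*

*(i) If $\Pi(A_n)\le e^{-4n\varepsilon_n^2}$, then $\Pi_n(A_n)\to0$. This part holds for any prior.*

*(ii) $\Pi_n(\|f-f_0\|_1>\varepsilon_n\log n)\to0$.*

PROOF: Write $\varepsilon=\varepsilon_n$. For an event $E$ in the prior's probability space, let $I_k(E)=\int_E\prod_{i\le k}(f/f_0)(X^{(i)})\,d\Pi$. By Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), the integral $I_n$ over the whole space is at least $e^{-2n\varepsilon^2}\Pi(B(\varepsilon))\ge e^{-3n\varepsilon^2}$, with probability tending to one. Since $\mathbb EI_n(A_n)=\Pi(A_n)$, part (i) follows.

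For (ii), let $N=\lceil4n\varepsilon^2\rceil$. By (2) and (i), we may restrict attention to the event $\sum_{i>N}w_i\le\varepsilon$. By (4), the shell

$$2^k\le|m|+\|K\|+\|K^{-1}\|<2^{k+1},\qquad k\ge1,$$

can be cut into at most $(2^k/\varepsilon)^{C_1}$ cells $U$, in each of which the Gaussians have $L^1$ diameter at most $\varepsilon$. Take $\rho\in(1/2,1)$ close enough to one. Then Hölder's inequality and (H2) give

$$\sum_UH(U)^\rho\le\sum_k(2^k/\varepsilon)^{C_1(1-\rho)}(C2^{-ck})^\rho\le C\varepsilon^{-C_1}.$$

Partition the event into sets $E_j$ by specifying, for each $i\le N$, the cell of $Z_i$ and an interval of length $\varepsilon/N$ for $w_i$. The densities in $E_j$ have diameter at most $4\varepsilon$, and

$$\sum_j\Pi(E_j)^\rho\le\{(N/\varepsilon+1)C\varepsilon^{-C_1}\}^N\le e^{Cn\varepsilon^2\log n}.$$

Call $E_j$ distant if it contains a density farther than $\varepsilon\log n$ from $f_0$. For large $n$, every mixture $\bar f$ of densities in a distant set has $\|\bar f-f_0\|_1\ge\frac12\varepsilon\log n$. Hence

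$$\int\bar f^\rho f_0^{1-\rho}\le\Big(\int\sqrt{\bar ff_0}\Big)^{2(1-\rho)}\le\big(1-\tfrac14\|\bar f-f_0\|_1^2\big)^{1-\rho}\le e^{-c\varepsilon^2\log^2n}.$$

The ratio $I_k(E_j)/I_{k-1}(E_j)$ equals $(\bar f/f_0)(X^{(k)})$ for such a mixture, determined by the earlier observations. Successive conditioning gives $\mathbb EI_n(E_j)^\rho\le\Pi(E_j)^\rho e^{-cn\varepsilon^2\log^2n}$. Sum over the distant sets, and use subadditivity of $x^\rho$ and Markov's inequality. Their total contribution to $I_n$ is at most $e^{-4n\varepsilon^2}$ with probability tending to one. □

## 4. The Rate of Contraction

Fix a structure $\mathcal S$, and define

$$\kappa=\max_a\frac{D(L_a)+2\tau}{\beta_a},\qquad\kappa_-=\max_a\frac{D_-(L_a)+2\tau}{\beta_a}.$$

We show that these numbers govern the prior mass of small balls. We expand one factor, multiply the expansions, and then construct densities for which no cheaper approximation exists.

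### 4.1. Positive Expansions of a Factor

Multiscale Gaussian expansions with signed coefficients were used for regression by Naulet and Rousseau (2017). We need nonnegative coefficients. They are obtained by moving a small constant from the coarsest scale to each finer scale.

**Theorem 8** POSITIVE EXPANSION. *Let $\psi\in C^\beta(\mathbb R^r)$ with $\inf\psi>0$. There are continuous functions $q_j$ with $0\le q_j\le C2^{-\beta j}$ such that*

$$\psi=\sum_{j\ge0}\gamma_{2^{-j}}*q_j.$$

PROOF: Let $\chi$ be real, smooth, even, compactly supported and equal to one near zero. Define real Schwartz functions by their Fourier transforms,

$$\hat\Phi(\xi)=\chi(\xi)e^{|\xi|^2/2},\qquad\hat\Psi(\xi)=\{\chi(\xi)-\chi(2\xi)\}e^{|\xi|^2/2}.$$

Put $\Phi_j(y)=2^{jr}\Phi(2^jy)$, and define $\Psi_j$ likewise. Since $\int\Phi=1$, we have $\Phi_j*\psi\to\psi$ uniformly. All moments of $\Psi$ vanish, so Taylor's theorem gives $\|\Psi_j*\psi\|_\infty\le A2^{-\beta j}$ for some $A$.

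The transform of $\gamma_{2^{-j}}*\Phi_j$ is $\chi(2^{-j}\xi)$. That of $\gamma_{2^{-j}}*\Psi_j$ is $\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$. By telescoping, for every $j_0$,

$$\psi=\gamma_{2^{-j_0}}*\Phi_{j_0}*\psi+\sum_{j>j_0}\gamma_{2^{-j}}*\Psi_j*\psi,$$

with uniform convergence. Set $q_j=0$ for $j<j_0$, and

$$q_{j_0}=\Phi_{j_0}*\psi-A\sum_{j>j_0}2^{-\beta j},\qquad q_j=\Psi_j*\psi+A2^{-\beta j}\quad(j>j_0).$$

Convolution with $\gamma_s$ preserves constants, so the added constants cancel. For large $j_0$ we have $q_{j_0}\ge0$, because $\inf\psi>0$. □

We also need an anisotropic form of the moment matching argument of Ghosal and van der Vaart (2001).

**Theorem 9** DISCRETIZATION. *Let $K\succeq I$, $R\ge1$ and $0<\eta<1/e$. Let $Q$ be a measure of finite mass $|Q|$ on $\{|m|\le R\}$. There is a measure $Q'$ on the same ball, with at most $CR^d(\det K)^{1/2}\log^d(1/\eta)$ atoms, such that*

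$$\Big\|\int\varphi_{m,K}\,(Q-Q')(dm)\Big\|_1\le\eta|Q|.$$

*Here $C$ depends only on $d$.*

PROOF: Change variables by $K^{1/2}$. The kernel becomes $\gamma_1$, and the ball becomes an ellipsoid covered by at most $(3R)^d(\det K)^{1/2}$ closed unit cubes. Divide $Q$ among these cubes. By Carathéodory's theorem, each part can be replaced by at most $k^d+1$ atoms, in the same cube and in the ellipsoid, without changing its moments of degree less than $k$.

Expand $z\mapsto\gamma_1(\cdot-z)$ about the center of the cube. A $k$th derivative of $\gamma_1$ in a unit direction has $L^1$ norm at most $\sqrt{k!}$, by the norm formula for Hermite polynomials. The Taylor remainder therefore has $L^1$ norm at most $d^{k/2}/\sqrt{k!}$. This is below $\eta/2$ for $k=\lceil C\log(1/\eta)\rceil$. □

### 4.2. Combining the Factors

We truncate the product of the expansions along a hyperbolic cross, as in the tensor product approximations of Smolyak (1963). Our factors may share variables. Two facts make this harmless: $P_{\mathcal G}$ is closed under addition, and

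$$\det(I+A+B)\le\det(I+A)\det(I+B)\qquad\text{for }A,B\succeq0.\tag{5}$$

**Theorem 10** LOWER BOUND ON PRIOR MASS. *For every $f_0\in\mathscr F(\mathcal S)$ and all small $\varepsilon$,*

$$\Pi(B(\varepsilon))\ge\exp\{-\varepsilon^{-\kappa}\log^C(1/\varepsilon)\}.$$

PROOF: Write $\ell=\log(1/\varepsilon)$ and $g=\varphi_{m_0,K_0}$. Note that $cg\le f_0\le Cg$.

*Truncation.* Apply Theorem 8 to each factor. Then $f_0=\sum_jT_j$, where $j=(j_1,\dots,j_M)$ runs over vectors of nonnegative integers and

$$T_j(x)=g(x)\prod_a(\gamma_{2^{-j_a}}*q_{a,j_a})(L_ax),\qquad0\le T_j\le C2^{-\beta\cdot j}g.$$

Here $\beta\cdot j=\sum_a\beta_aj_a$. Let $J=\{j:2^{\beta\cdot j}\le1/\varepsilon\}$. At most $C(k+1)^M$ indices satisfy $\beta\cdot j\le k$. Hence $|J|\le C\ell^M$ and $\sum_{j\notin J}2^{-\beta\cdot j}\le C\varepsilon\ell^M$. The function $F_1=\sum_{j\in J}T_j$ therefore satisfies

$$(1-C\varepsilon\ell^M)f_0\le F_1\le f_0.\tag{6}$$

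*Components that are Markov on $\mathcal G$.* For fixed $z_1,\dots,z_M$, the function $g(x)\prod_a\gamma_{2^{-j_a}}(L_ax-z_a)$ is a positive multiple of a Gaussian density with precision

$$A_j=K_0+\sum_a4^{j_a}L_a^\top L_a.$$

Thus $T_j$ is a positive location mixture of Gaussians with precision $A_j$.

Choose a matrix $W_a$ with $D(L_a)$ rows, each supported within a clique, whose row space contains that of $L_a$. After rescaling, $L_a^\top L_a\preceq W_a^\top W_a$. Put

$$K^{(j)}=(1+\|K_0\|)I+\sum_a4^{j_a}W_a^\top W_a.$$

Then $K^{(j)}\in P_{\mathcal G}$ and $A_j^{-1}-(K^{(j)})^{-1}\succeq0$. A Gaussian with precision $A_j$ is therefore a location mixture of Gaussians with precision $K^{(j)}$. It follows that $T_j=\int\varphi_{m,K^{(j)}}Q_j(dm)$ for positive measures $Q_j$ whose masses sum to one. For $j\in J$, (5) gives

$$(\det K^{(j)})^{1/2}\|K^{(j)}\|^\tau\le C\prod_a2^{j_a\{D(L_a)+2\tau\}}\le C2^{\kappa\,\beta\cdot j}\le C\varepsilon^{-\kappa}.\tag{7}$$

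*Discretization.* A Gaussian centered outside a ball gives mass at least $1/2$ to the outside of that ball. Hence

$$\sum_jQ_j(|m|>\ell)\le2\int_{|x|>\ell}f_0\le\varepsilon^2.$$

Discard this mass, and apply Theorem 9 to each $j\in J$ with $R=\ell$ and $\eta=\varepsilon^2$. The resulting sum is within $2\varepsilon^2$ of $F_1$ in $L^1$. Normalizing it gives a density $F=\sum_{i=1}^N\pi_i\varphi_{m_i,K_i}$ within $C\varepsilon^2$ of $F_1/\int F_1$. By (7),

$$|m_i|\le\ell,\qquad I\preceq K_i\preceq\varepsilon^{-C}I,\qquad N\le\sum_{i=1}^N\|K_i\|^\tau\le\varepsilon^{-\kappa}\ell^C.\tag{8}$$

The squared Hellinger distance $d_H^2$ is at most the $L^1$ distance. Together with (6), this gives $d_H(F,f_0)\le C\varepsilon\ell^M$.

*Prior probability.* Let $U_i\subset\mathbb R^d\times P_{\mathcal G}$ be defined by $|m-m_i|\le\varepsilon^2\|K_i\|^{-1/2}$ and $\|K-K_i\|\le\varepsilon^2$. Its volume is at least $\varepsilon^C$, so (H1) gives $H(U_i)\ge\exp(-\ell^C\|K_i\|^\tau)$.

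Let $U_{N+1}$ be a fixed small neighborhood of $(m_0,bI)$, with $b>0$ so small that $K\preceq K_0/2$ there. It has positive $H$-measure, and $\varphi_{m,K}\ge cf_0$ on it.

Consider the event that $Z_i\in U_i$ for all $i\le N+1$, and that

$$w_i\ge(1-2\varepsilon^2)(1-\varepsilon^2)\pi_i\quad(i\le N),\qquad w_{N+1}\ge(1-2\varepsilon^2)\varepsilon^2.$$

By (3) and (8), its probability is at least $\exp(-\varepsilon^{-\kappa}\ell^C)$. On this event $f\ge(1-3\varepsilon^2)\sum_i\pi_i\varphi_{Z_i}$, so (4) gives $\|f-F\|_1\le C\varepsilon^2$. Thus $d_H(f,f_0)\le C\varepsilon\ell^M$. The last component ensures that $f_0/f\le C\varepsilon^{-2}$.

For any two densities and $k=1,2$,

$$\int f_0\log^k(f_0/f)\le Cd_H^2(f,f_0)\,(1+\log\|f_0/f\|_\infty)^k$$

(Ghosal and van der Vaart, 2017, Lemma B.2). Hence $f\in B(\varepsilon\ell^{M+2})$ on the event. Replacing $\varepsilon$ by $\varepsilon\ell^{-M-3}$ completes the proof. □

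### 4.3. Counting Sharp Components

For the converse, fix a Gaussian density $g$, a smoothness $\beta$ and a matrix $L$ of rank $r$. Write $D=D_-(L)$. An invertible linear change in the argument of $\psi$ preserves $C^\beta$. We may therefore assume that the rows of $L$ are orthonormal, and that the first row $u$ has $\operatorname{supp}u=\operatorname{supp}L$. Let $\Omega$ be the cube $[0,1]^d$ in an orthonormal coordinate system whose first $r$ coordinates are $Lx$.

For large $t$, put $s=(\log t)/t$ and $\xi=tu$. We detect local oscillation at frequency $\xi$ with the windowed Fourier transform

$$\Gamma f(x)=\int\gamma_s(x-y)e^{-\mathrm i\xi\cdot y}f(y)\,dy.$$

It is a contraction on $L^1$.

Let $Y\sim\varphi_{m,K}$, and add independent $N(0,s^2I)$ noise. The sum has precision $P=(K^{-1}+s^2I)^{-1}$. Given that the sum is $x$, the vector $Y$ is Gaussian with mean $x-s^2P(x-m)$ and precision $K+s^{-2}I$. Therefore

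$$\Gamma\varphi_{m,K}(x)=\varphi_{m,P}(x)\exp\Big\{-\mathrm i\xi\cdot\big(x-s^2P(x-m)\big)-\tfrac12\xi^\top(K+s^{-2}I)^{-1}\xi\Big\}.\tag{9}$$

Call $(m,K)$ *sharp* if $K_{vv}>s^{-2}$ for every $v\in\operatorname{supp}u$. By the Cauchy–Schwarz inequality, $\xi^\top A^{-1}\xi\ge\xi_v^2/A_{vv}$ for positive definite $A$. So (9) gives

$$\|\Gamma\varphi_{m,K}\|_1\le e^{-c\log^2t}\qquad\text{if }(m,K)\text{ is not sharp}.\tag{10}$$

Set $N_t=\lfloor t^D/\log^{2D+2}t\rfloor$. Let $\mathcal A_t$ be the set of sums $\sum_{i\le N_t}\pi_i\Gamma\varphi_{m_i,K_i}$, where the $(m_i,K_i)\in\mathbb R^d\times P_{\mathcal G}$ are sharp, $\pi_i\ge0$ and $\sum\pi_i\le2$.

**Theorem 11** ONE SCALE. *There are $c_0,C>0$ such that the following holds for all large $t$. For every $F\in L^1$ and $\delta\in[t^{-\beta-1},1]$, there is a function $\psi_t$ on $\mathbb R^r$ with $|\psi_t|\le1$ and $\|\psi_t\|_{C^\beta}\le Ct^\beta$ such that*

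$$\big\|\Gamma\{F+\delta g\,\psi_t(L\,\cdot)\}-A\big\|_{L^1(\Omega)}\ge c_0\delta\qquad\text{for all }A\in\mathcal A_t.$$

PROOF: Let $p=\lfloor t/\log^2t\rfloor$. We take $\psi_t(y)=b(y)\cos(ty_1)$, where $|b|\le1$ and the derivatives of $b$ of each order $k$ are bounded by $C_kp^k$. The required bounds on $\psi_t$ follow.

The function $G(x)=g(x)b(Lx)$ is bounded and has Lipschitz constant at most $Cp$. We have

$$\Gamma\{g\,\psi_t(L\,\cdot)\}(x)=\tfrac12\int\gamma_s(x-y)G(y)(1+e^{-2\mathrm i\xi\cdot y})\,dy.$$

Replacing $G(y)$ by $G(x)$ causes an error of order $sp\le1/\log t$. The oscillating term is then of order $e^{-2s^2t^2}$. Thus, uniformly in $x$ and $b$,

$$\Gamma\{g\,\psi_t(L\,\cdot)\}(x)=\tfrac12g(x)b(Lx)+o(1).\tag{11}$$

Fix a nonzero smooth function $\vartheta$ with values in $[0,1]$ and support in $(0,1)^r$. Put $g_*=\min_\Omega g$ and $c_0=g_*\|\vartheta\|_1/100$.

*First case: $D=\alpha(\operatorname{supp}L)$.* Let $\mathbf I\subseteq\operatorname{supp}u$ be an independent set of size $D$. If $K\in P_{\mathcal G}$ is sharp, its submatrix on $\mathbf I$ is diagonal with entries above $s^{-2}$. By the min-max principle, $K$ has at least $D$ eigenvalues above $s^{-2}$. So $P^{-1}$ has at least $D$ eigenvalues below $2s^2$.

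By (9), $|\Gamma\varphi_{m,K}|\le\varphi_{m,P}$. This has integral at most $e^{-c\log^2t}$ outside a tube of radius $s\log t$ about an affine subspace of codimension $D$. The tube meets $\Omega$ in volume at most $C(s\log t)^D$. Any $2N_t$ such tubes cover less than half of $\Omega$ when $t$ is large.

Suppose that both $b=1$ and $b=-1$ fail, with approximants $A_+$ and $A_-$. Subtracting and using (11) gives

$$\|\delta g-(A_+-A_-)\|_{L^1(\Omega)}\le2c_0\delta+o(\delta).$$

The part of $\Omega$ outside the tubes contributes at least $\delta g_*/2-4e^{-c\log^2t}$ to this norm. Since $\delta\ge t^{-\beta-1}$, this is a contradiction.

*Second case: $D=r$.* For binary vectors $\sigma$ indexed by $z\in\{0,\dots,p-1\}^r$, let $b_\sigma(y)=\sum_z\sigma_z\vartheta(py-z)$. The Varshamov–Gilbert bound provides at least $2^{p^r/8}$ vectors that differ pairwise in at least $p^r/8$ places. By (11), the corresponding functions $\Gamma\{F+\delta g\,\psi_t(L\,\cdot)\}$ have pairwise $L^1(\Omega)$ distances at least

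$$\delta\{g_*\|\vartheta\|_1/16-o(1)\}>4c_0\delta.$$

We compare this packing with a net for $\mathcal A_t$. By (9),

$$\Gamma\varphi_{m,K}(x)=\lambda\exp\{-\tfrac12|Sx-v|^2+\mathrm i\eta\cdot x\},$$

where $S=P^{1/2}$, $v=Sm$, $\eta=-(I-s^2P)\xi$ and $\lambda\in\mathbb C$. These satisfy $\|S\|\le t$, $|\eta|\le t$ and $|\lambda|\le t^d$.

If $|v|>(1+\sqrt d)t$, the function has modulus at most $t^de^{-t^2/2}$ on $\Omega$. Otherwise $(\lambda,S,v,\eta)$ lies in a ball of radius $t^C$ in a space of fixed dimension. On that ball the function is $t^C$-Lipschitz in the parameters, uniformly over $\Omega$. Hence all the functions $\Gamma\varphi_{m,K}$ have a $t^{-\beta-2}$-net in $L^1(\Omega)$ of size $t^C$.

Rounding the weights to multiples of $t^{-C}$ now gives a $c_0\delta$-net for $\mathcal A_t$ of size at most $\exp(CN_t\log t)$. This is less than $2^{p^r/8}$ for large $t$. If every $b_\sigma$ failed, two members of the packing would lie within $2c_0\delta$ of the same net point, which is impossible. □

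We next combine the scales into a single density.

**Theorem 12** UPPER BOUND ON PRIOR MASS. *For every Gaussian density $g$, matrix $L$ of full row rank, and $\beta>0$, there is a density $f_0(x)=g(x)\psi(Lx)$, with $\psi\in C^\beta$ and $\inf\psi>0$, such that for all small $\zeta$,*

$$\Pi(\|f-f_0\|_1\le\zeta)\le\exp\{-\zeta^{-(D_-(L)+2\tau)/\beta}\log^{-C}(1/\zeta)\}.$$

PROOF: Choose $\Lambda>1$ with $(\Lambda^\beta-1)^{-1}\le c_0/2$. Put $t_k=\Lambda^k$ and $\delta_k=t_k^{-\beta}k^{-2}$. Take $k_0$ so large that Theorem 11 applies for $k\ge k_0$ and $\sum_{k\ge k_0}\delta_k\le1/2$. Starting from $F_{k_0-1}=g$, use that theorem repeatedly to define

$$F_k=F_{k-1}+\delta_kg\,\psi_{t_k}(L\,\cdot).$$

The series $1+\sum_k\delta_k\psi_{t_k}$ converges in $C^\beta$ and takes values in $[1/2,3/2]$. Let $F_\infty$ be the limit of the $F_k$, and put $f_0=F_\infty/\int F_\infty$. We have $\|F_\infty-F_k\|_1\le\sum_{j>k}\delta_j\le c_0\delta_k/2$. So at $t=t_k$, the function $\Gamma F_\infty$ has distance at least $c_0\delta_k/2$ from $\mathcal A_t$.

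Let $\zeta_k=c_0\delta_k/10$, and fix $N$. Suppose that $\|f-f_0\|_1\le\zeta_k$, that $\sum_{i>N}w_i\le\zeta_k$, and that at most $N_t$ of the first $N$ atoms are sharp. Keep only those sharp atoms and multiply their weights by $\int F_\infty$. By (10), this produces an element of $\mathcal A_t$ whose distance from $\Gamma F_\infty$ is at most

$$\tfrac32(2\zeta_k+e^{-c\log^2t})<c_0\delta_k/2$$

for large $k$. That is impossible, so

$$\Pi(\|f-f_0\|_1\le\zeta_k)\le\mathbb P\Big(\sum_{i>N}w_i>\zeta_k\Big)+\mathbb P(\text{more than }N_t\text{ of }Z_1,\dots,Z_N\text{ are sharp}).$$

If $\tau=0$, take $N=N_t$. The second term vanishes, and (2) bounds the first by $e^{-N_t}$. If $\tau>0$, take $N=\lceil t^{D+2\tau}\rceil$. A sharp atom has $\|K\|>s^{-2}$, so (2) and (H2) bound the sum by

$$e^{-N}+\{CN\exp(-cs^{-2\tau})\}^{N_t}.$$

In both cases the result is at most $\exp(-t^{D+2\tau}\log^{-C}t)$. Given a small $\zeta$, use the largest $k$ with $\zeta_k\ge\zeta$. It satisfies $\zeta^{-1/\beta}\log^{-C}(1/\zeta)\le t_k\le C\zeta^{-1/\beta}$. □

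### 4.4. The Exact Rate

**Definition 13** EXACT RATE. *The posterior attains the rate $r_n$ on a family of densities if, for every $f_0$ in the family, there is a $C$ with*

$$\Pi_n(\|f-f_0\|_1>r_n\log^Cn)\to0.$$

*The rate is exact if, in addition, some fixed $f_0$ in the family and some $C$ satisfy*

$$\Pi_n(\|f-f_0\|_1\le r_n\log^{-C}n)\to0.$$

**Theorem 14** RATE OF A HYPER DIRICHLET MIXTURE. *The posterior attains the rate $n^{-1/(2+\kappa)}$ on $\mathscr F(\mathcal S)$. This rate is exact if $\kappa_-=\kappa$. In particular, it is exact when each $L_a$ falls under one of the cases of Theorem 3.*

PROOF: By Theorem 10, $\varepsilon_n=n^{-1/(2+\kappa)}\log^Cn$ satisfies the hypothesis of Theorem 7 for large $C$. Part (ii) of that theorem gives the first claim.

If $\kappa_-=\kappa$, apply Theorem 12 to a factor that attains $\kappa_-$, and set the other factors equal to one. For $\zeta_n=n^{-1/(2+\kappa)}\log^{-C'}n$ with $C'$ large, we get $\Pi(\|f-f_0\|_1\le\zeta_n)\le e^{-4n\varepsilon_n^2}$. Now use part (i) of Theorem 7. □

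## 5. Applications

We first return to the densities for which the hyper Dirichlet mixture was designed. Let $\mathcal G_0$ be any graph on $\mathbf V$. It need not be decomposable or related to $\mathcal G$. Let $\mathscr M_\beta(\mathcal G_0)$ be the family of densities $g\psi$ that are Markov on $\mathcal G_0$, where $g$ is Gaussian, $\psi\in C^\beta(\mathbb R^d)$ and $\inf\psi>0$.

**Theorem 15** MARKOV DENSITIES. *Let $\omega$ be the size of the largest clique of $\mathcal G_0$. For every $\mathcal G$, the exact rate on $\mathscr M_\beta(\mathcal G_0)$ is*

$$n^{-\beta/(2\beta+\omega+2\tau)}.$$

PROOF: Let $i,j$ be non-adjacent in $\mathcal G_0$. The mixed second difference of $\log f_0$ in these coordinates vanishes. With steps $y,y'$, the mixed difference of $\log g$ is a constant multiple of $yy'$, while that of $\log\psi$ is bounded. Both must therefore vanish.

As in the Hammersley–Clifford theorem, write

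$$\log\psi(x)=\sum_{\mathbf A\subseteq\mathbf V}\ \sum_{\mathbf B\subseteq\mathbf A}(-1)^{|\mathbf A\setminus\mathbf B|}\log\psi(x_{\mathbf B},0).$$

The inner sum is a $C^\beta$ function of $x_{\mathbf A}$, and it vanishes unless $\mathbf A$ is complete in $\mathcal G_0$. Thus $f_0\in\mathscr F(\mathcal S)$, where $\mathcal S$ consists of the projections on the cliques of $\mathcal G_0$, each with smoothness $\beta$. Theorem 3(i) gives $\kappa=\kappa_-=(\omega+2\tau)/\beta$.

For the lower bound in Theorem 14, take $g=\gamma_1$. The resulting density has the form $\gamma_1(x)\psi(x_{\mathbf A})$ for a largest clique $\mathbf A$, so it belongs to $\mathscr M_\beta(\mathcal G_0)$. □

This family contains an unrestricted $\beta$-smooth estimation problem in $\omega$ variables, so the classical minimax lower bound $n^{-\beta/(2\beta+\omega)}$ applies to it. The constants in our upper bound depend on $f_0$ only through $g$ and through bounds on the norms and infima of its factors. The prior of Example 2 is therefore minimax up to logarithms over Hölder balls, for all $\mathcal G_0$ and all $\beta$ at once. This holds even when $\mathcal G$ has no edges, so that every component is a product density.

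The choice of $\mathcal G$ becomes visible when the dependence is linear. Let $u_1,\dots,u_d$ be the rows of an invertible matrix $U$. Let $\mathscr L_\beta(U)$ be the family of laws under which the variables $u_v\cdot X$ are independent, with densities $\gamma_1\psi_v$ such that $\psi_v\in C^\beta(\mathbb R)$ and $\inf\psi_v>0$. The prior does not know $U$.

**Theorem 16** LINEAR MODELS. *The exact rate on $\mathscr L_\beta(U)$ is*

$$n^{-\beta/(2\beta+\alpha^*+2\tau)},\qquad\alpha^*=\max_v\alpha(\operatorname{supp}u_v).$$

PROOF: The densities are $g(x)\prod_v\psi_v(u_v\cdot x)$, with $g(x)=|\det U|\prod_v\gamma_1(u_v\cdot x)$. Apply Theorems 3(ii) and 14. When Theorem 12 is used with this $g$, the density it produces lies in $\mathscr L_\beta(U)$. □

In a recursive structural equation model, $\operatorname{supp}u_v$ consists of $v$ and its parents. Then $\alpha^*=1$ exactly when $\mathcal G$ contains the moral graph. Omitting even one edge of that graph costs a power of $n$. If $U$ has no zero entries, as in generic independent component analysis, $\alpha^*$ is the independence number of $\mathcal G$. The table gives the effective dimensions for a base measure of order 0. For the hyper inverse Wishart, add 2 to each entry.

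| Graph $\mathcal G$ of the prior | Truth Markov on $\mathcal G_0$ | Independent components, $U$ dense |
|---|---|---|
| complete | $\omega$ | $1$ |
| path | $\omega$ | $\lceil d/2\rceil$ |
| star | $\omega$ | $d-1$ |
| no edges | $\omega$ | $d$ |

In neither family does removing edges from $\mathcal G$ improve the exponent. Sparsity may still help with constants and computation. Our powers of $\log n$ grow with $d$ and $M$, so the results do not address growing dimension. For a general factor of rank at least two, $D_-(L)$ can be smaller than $D(L)$, and we have not determined the exact rate when this makes $\kappa_-<\kappa$.

## Appendix A: Working with a Common Precision Matrix

The proof of Theorem 10 uses components of different shapes. We show that mixtures with a single shape cannot exploit even full independence. Let $d\ge2$, and let $\Pi'$ be the law of $\sum_iw_i\varphi_{m_i,K}$. The weights are as before, the $m_i$ are iid Gaussian, and the single matrix $K$ is Wishart, all independently. This is a prior of Shen, Tokdar and Ghosal (2013).

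**Theorem 17** COMMON PRECISION. *There is a product density $f_0(x)=\prod_v\gamma_1(x_v)\psi(x_v)$, with $\psi\in C^\beta(\mathbb R)$ and $\inf\psi>0$, such that*

$$\Pi_n'\big(\|f-f_0\|_1\le n^{-\beta/(2\beta+d)}\log^{-C}n\big)\to0.$$

PROOF: Take $\psi(y)\propto1+\sum_{k\ge k_0}\delta_k\cos(2^ky)$, where $\delta_k=2^{-\beta k}k^{-2}$ and $\sum_{k\ge k_0}\delta_k\le1/2$. Let $t=2^k$ and $s=(\log t)/t$. Suppose $\|f-f_0\|_1\le c_1\delta_k$ for a small constant $c_1$.

At $t$ times the $v$th coordinate vector, the Fourier transform of $f_0$ is at least $\delta_k/3$. That of $f$ has modulus at most $\exp\{-t^2(K^{-1})_{vv}/2\}$. Hence $(K^{-1})_{vv}\le Ct^{-2}\log t$ for every $v$, and $K^{-1}\preceq s^2I$ for large $t$.

Define $\Gamma$ with $u$ the first coordinate vector. By (9), each $|\Gamma\varphi_{m_i,K}|$ has integral at most $e^{-c\log^2t}$ outside a ball of radius $s\log t$. The first $N=\lfloor t^d/\log^{2d+2}t\rfloor$ such balls cover less than half of $[0,1]^d$.

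The function $\Gamma f_0$ is a product over the coordinates. The factors for $v>1$ are bounded below on $[0,1]$. In the first factor, frequency $t$ of $\psi$ contributes a positive term of at least $c\delta_k$ on $[0,1]$. All its other frequencies are at least $t/2$ away from $t$, so by (9) they contribute at most $e^{-c\log^2t}$ in total. Thus $|\Gamma f_0|\ge c\delta_k$ on $[0,1]^d$.

Integrating outside the balls shows that $\sum_{i>N}w_i>c_1\delta_k$ if $c_1$ is small enough. By (2), and by choosing $k$ as in Theorem 12,

$$\Pi'(\|f-f_0\|_1\le\zeta)\le\exp\{-\zeta^{-d/\beta}\log^{-C}(1/\zeta)\}.$$

Theorem 4 of Shen, Tokdar and Ghosal (2013) gives $\Pi'(B(\varepsilon_n))\ge e^{-n\varepsilon_n^2}$ for $\varepsilon_n=n^{-\beta/(2\beta+d)}\log^Cn$. It requires a bounded, locally $\beta$-Hölder density with exponential tails. It also requires finite $f_0$-moments, of certain fixed orders, for the derivatives and the Hölder envelope divided by $f_0$. Here the derivative ratios grow polynomially, and the envelope can be taken as $C_\eta e^{-(1-\eta)|x|^2/2}$ for any small $\eta>0$. The conditions therefore hold, and Theorem 7(i) completes the proof. □

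At this same density, Theorem 15 gives the rate $n^{-\beta/(2\beta+3)}$ for the hyper inverse Wishart mixture. It is polynomially faster than the common precision mixture whenever $d\ge4$.

## References

Berenfeld, C., Rosa, P. and Rousseau, J. (2022). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21.

Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* 90.

Gavril, F. (1972). Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph. *SIAM J. Comput.* 1.

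Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Heinz, D. (2008). Building hyper Dirichlet processes for graphical models. arXiv:0807.3410.

Kwon, H. K., Kim, D., Ohn, I. and Chae, M. (2026). Nonparametric estimation of a factorizable density using diffusion models. *J. Mach. Learn. Res.* 27.

Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electron. J. Stat.* 11.

Roverato, A. (2000). Cholesky decomposition of a hyper inverse Wishart matrix. *Biometrika* 87.

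Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Vandermeulen, R. A., Tai, W. M. and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* 35.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
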